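# Worst-case efficiency of ensemble estimation in the Cox model with prospective doubly-censored data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In a cohort with prevalent and incident cases, the Cox model likelihood factors into a current status likelihood and a left-truncated right-censored likelihood. The ensemble estimator combines the two regression estimates with inverse covariance weights, and so does not exploit their common baseline hazard. We ask how much efficiency this can cost. The covariates are assumed bounded, and the ages at enrollment and censoring are assumed bounded, bounded away from zero and independent of the covariates. Let $\gamma$ be the hazard ratio between the extreme risk groups divided by their prevalence ratio at the oldest enrollment age. We show that the asymptotic relative efficiency is at least $4\gamma/(1+\gamma)^2$ for every contrast, dimension and design. The worst-case relative excess variance is asymptotic to $(\gamma-1)^2/4$ as $\gamma\to1$ and to $\gamma/\log\gamma$ as $\gamma\to\infty$. If no risk group has prevalence above $F$, it is asymptotic to $3F^4/16384$ as $F\to0$, and $F\le1/2$ guarantees 99.5% efficiency. Under a mild condition on the spread of enrollment ages, no nonzero coefficient is estimated with full efficiency, although every zero coefficient is when the covariates are elliptically distributed.

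*Some key words*: Current status data; Kantorovich inequality; Left truncation; Likelihood factorization; Prospective cohort study; Semiparametric efficiency.

## 1. INTRODUCTION

Weighted averaging of estimators is an attractive substitute for maximizing a difficult likelihood. Cox (2001) studied this device for parametric likelihoods that factor into components, and Shin et al. (2020) extended it to semiparametric regression under the name of ensemble estimation. Their main example is the proportional hazards model for a prospective cohort on the age scale. Event status at enrollment supplies current status data, and follow-up of the event-free subjects supplies left-truncated right-censored data. Each component has a well-understood efficient estimator (Andersen et al., 1993; Huang, 1996). The full maximum likelihood estimator (Kim et al., 2010; Su & Wang, 2016) is harder to compute.

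Proposition 1 of Shin et al. (2020) asserts that the efficient information is additive over uncorrelated components, so that nothing is lost by averaging. Uncorrelatedness is not enough for this. Each component profiles out the baseline hazard along its own least favourable direction, whereas the full likelihood must use one direction for both. The general phenomenon is known. Lin & Zeng (2010) assessed the loss caused by nuisance parameters common to several studies, and Slud et al. (2018) emphasized that efficient combination relies on nuisance parameters that vary independently across samples. Li & Li (2025) derived efficient estimators of a survival probability from right-censored and current status samples, without a regression model. To our knowledge, no bound on the loss of the ensemble estimator is available.

We investigate the largest possible loss over all covariate distributions, contrasts, baseline hazards and schemes of enrollment and follow-up. Nothing in the general theory suggests that it can be controlled, since the two components may be uninformative separately and informative together. It can be controlled when the covariates are bounded and independent of the ages at enrollment and censoring. The reason is that both components come from one cohort: every subject followed at a given age has already contributed a current status observation at an earlier age. A differential identity for the Cox model shows that the information accumulated by a subject up to a given age bounds the disagreement between the two least favourable directions along the way.

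Section 2 derives the information gap and this identity. Section 3 gives a design-free efficiency guarantee and finds the worst case, with exact constants, for weak effects, strong effects and low prevalence. It also identifies the contrasts for which there is no loss. Proofs are in the Appendix.

## 2. INFORMATION IN PROSPECTIVE DOUBLY-CENSORED DATA

### 2.1. *Model and Conditions*

A subject has covariate $X\in\mathbb R^p$, failure time $T$, enrollment time $C$ and right censoring time $R\ge C$. Given $X$, the time $T$ is independent of $(C,R)$ and has cumulative hazard $rH_0(t)$, where $r=\exp(\beta_0^{\mathrm T}X)$ and $H_0$ is unknown. We observe $X$, $C$ and $\delta=1(T\le C)$, and also $T\wedge R$ and $1(T\le R)$ if $\delta=0$.

*Condition* 1. The covariate $X$ is bounded and has a nonsingular covariance matrix. The baseline hazard is continuous and positive. The times $C$ and $R$ are bounded and bounded away from zero, and $\mathrm{pr}(C<R)>0$.

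*Condition* 2. The pair $(C,R)$ is independent of $X$.

Denote the efficient information matrices for $\beta$ in the full likelihood and in the two components by $I$, $I^{\rm CS}$ and $I^{\rm LTRC}$, and put $I_E=I^{\rm CS}+I^{\rm LTRC}$. The ensemble estimator is
$$\hat\beta_E=(\hat I^{\rm CS}+\hat I^{\rm LTRC})^{-1}(\hat I^{\rm CS}\hat\beta^{\rm CS}+\hat I^{\rm LTRC}\hat\beta^{\rm LTRC}).$$
Suppose that the component estimators are asymptotically linear and efficient for their own likelihoods, and that the weights are consistent; these are Assumptions 1–2 of Shin et al. (2020). The component scores are uncorrelated, so $n^{1/2}(\hat\beta_E-\beta_0)$ converges in distribution to $N(0,I_E^{-1})$. All results below are statements about $I$ and $I_E$. The largest variance inflation over contrasts is
$$\kappa=\max_{a\ne0}\frac{a^{\mathrm T}I_E^{-1}a}{a^{\mathrm T}I^{-1}a}=\max_{v\neq0}\frac{v^{\mathrm T}Iv}{v^{\mathrm T}I_Ev},$$
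and $1/\kappa$ is the smallest asymptotic relative efficiency.

Let $r_-$ and $r_+$ be the essential infimum and supremum of $r$, and let $\tau$ be the essential supremum of $C$. The prevalences of the extreme risk groups at age $\tau$ are $F_\pm=1-\exp\{-r_\pm H_0(\tau)\}$. Define
$$\rho=\frac{r_+}{r_-},\qquad \gamma=\frac{r_+/r_-}{F_+/F_-},\qquad \omega_+=\frac{-\log(1-F_+)}{F_+}.$$
With $\omega(u)=u/(1-e^{-u})$, we have $\omega_+=\omega\{r_+H_0(\tau)\}$ and $\gamma=\omega_+/\omega\{r_-H_0(\tau)\}$. Hence $1\le\gamma\le\min(\rho,\omega_+)$.

### 2.2. *The Information Gap*

The information matrices are invariant under a change of time scale, so from now on we take $H_0(t)=t$. Let $\pi(t)=\mathrm{pr}(C<t\le R)$ and $M(t)=E(re^{-rt})$. Write $E_t$ for expectation under the law of $X$ tilted by $re^{-rt}/M(t)$, which is the covariate distribution among cases occurring at age $t$.

Fix $v\ne0$ and put $f=v^{\mathrm T}X$ and $W=\omega(rt)$. Define the following functions of $t$:
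$$\mu=E_t(W),\qquad m_1=E_t(Wf)/\mu,\qquad m_2=E_t(f),\qquad g=f-m_1,$$
$$w=M\mu/t,\qquad N=tME_t(Wg^2),\qquad J=M\,\mathrm{var}_t(f),\qquad D=(tm_1)'-m_2.$$
Here $N(t)$ is the information in a current status observation at age $t$, and $J(t)$ is the rate at which follow-up yields information. The least favourable perturbations of the log baseline hazard in the two components are $-(tm_1)'$ and $-m_2$, so $D$ measures their disagreement.

PROPOSITION 1. *Under Conditions* 1–2, *$I_E$ is positive definite, and with $\Delta=I-I_E$,*
$$v^{\mathrm T}I_Ev=E\Big\{N(C)+\int_C^RJ\,dt\Big\},\tag{1}$$
$$v^{\mathrm T}\Delta v=\inf_BE\Big\{w(C)B(C)^2+\int_C^{R\wedge\tau}M(B'+D)^2\,dt\Big\},\tag{2}$$
*where the infimum is over Lipschitz functions.*

PROPOSITION 2. *For all $t>0$,*
$$D=-\frac{\mathrm{cov}_t\{W,(W-1)g\}}{\mu},\qquad V:=J-N'=M\,\mathrm{var}_t\{(W-1)g\}.\tag{3}$$

The same random variable $(W-1)g$ appears in both formulae. The Cauchy–Schwarz inequality therefore bounds the integrand in (2) by a multiple of $V$, and the integral of $V$ is controlled by (1). The second formula is in the spirit of the representations of Fisher information through hazard rates of Efron & Johnstone (1990).

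## 3. EFFICIENCY OF THE ENSEMBLE ESTIMATOR

### 3.1. *A Design-free Guarantee*

THEOREM 1 (EFFICIENCY GUARANTEE). *Suppose that Conditions* 1–2 *hold, and let $K=(\gamma-1)^2/(4\gamma)$. Then*
$$1\le\kappa\le1+\sup_{0<t\le\tau}\frac{\mathrm{var}_t(W)}{\mu^2}\le1+K=\frac{(1+\gamma)^2}{4\gamma}.\tag{4}$$
*Moreover,*
$$\kappa\le1+K(1+K)(\omega_+-1)^2.\tag{5}$$

The constant in (4) is that of Kantorovich, familiar from the inefficiency of least squares (Bloomfield & Watson, 1975). Here it does not arise from misweighting a common set of residuals, and Theorem 2 shows that the true growth rate in $\gamma$ is slower.

If no hazard ratio in the population exceeds 2, the efficiency is at least $8/9$, whatever the prevalence. Since $\gamma\le\omega_+$, the theorem also gives guarantees that hold for arbitrarily large hazard ratios, shown in Table 1.

Table 1. *Guaranteed asymptotic relative efficiency under Conditions* 1–2, *from* (4) *and* (5), *rounded down*

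| Upper bound on $F_+$ | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|
| Efficiency (%) | 99.98 | 99.5 | 92.8 | 80.8 |

Moderate dependence between the design and the covariates can be accommodated.

COROLLARY 1. *Suppose that Condition* 1 *holds. Suppose also that the law of $(X,C,R)$ has a density, relative to the product of the laws of $X$ and $(C,R)$, with values in $[\alpha,\lambda\alpha]$ for some $\alpha>0$. Then $\kappa\le\lambda(1+\gamma)^2/(4\gamma)$.*

### 3.2. *The Worst Case*

Let $\kappa_1(x)$ be the supremum of $\kappa$ over all dimensions, parameter values, covariate distributions and designs that satisfy Conditions 1–2 and have $\gamma\le x$. Define $\kappa_2(F)$ in the same way with the constraint $F_+\le F$.

THEOREM 2 (WEAK AND STRONG EFFECTS). *We have*
$$\kappa_1(x)-1\sim\frac{(x-1)^2}{4}\quad(x\downarrow1),\qquad\qquad\kappa_1(x)\sim\frac{x}{\log x}\quad(x\to\infty).$$
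*Both statements remain true if the constraint $\gamma\le x$ is replaced by $\rho\le x$.*

THEOREM 3 (LOW PREVALENCE). *As $F\downarrow0$,*
$$\kappa_2(F)-1\sim\frac{3}{16384}\,F^4.$$

All three limits are approached with a single binary covariate, and they are unchanged if $C$ is required to have a density. Theorem 2 shows that (4) is sharp to first order for weak effects. It also shows that the efficiency can be arbitrarily close to zero even under Condition 2, although by Theorem 1 this requires a risk group with prevalence close to one.

Theorem 3 reflects a cancellation in (3): both $W-\mu$ and $W-1$ are of order $t$, so $D$ is of order $t^2$. Its constant is the product of $1/576$, from an extremal problem for the design, and $27/256$, from an extremal problem for the covariate distribution.

### 3.3. *Exact Efficiency and Variable Selection*

If all subjects enroll at the same age, (2) vanishes and the ensemble estimator is efficient. The next condition describes the usual situation. It holds, for example, when $C$ has a density and $R-C$ is bounded away from zero.

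*Condition* 3. There is a compact interval on which $\pi$ is bounded away from zero and whose interior contains infinitely many points of the support of $C$.

THEOREM 4 (LOSSLESS DIRECTIONS). *Under Conditions* 1–3, *$\Delta v=0$ if and only if $E(v^{\mathrm T}X\mid\beta_0^{\mathrm T}X)$ is almost surely constant. In particular, $I_E=I$ if and only if $\beta_0=0$.*

COROLLARY 2. *Suppose that Conditions* 1–3 *hold.*

(i) *If $a^{\mathrm T}\beta_0\ne0$, then $a^{\mathrm T}I_E^{-1}a>a^{\mathrm T}I^{-1}a$.*

(ii) *If $E(X\mid\beta_0^{\mathrm T}X)$ is affine in $\beta_0^{\mathrm T}X$, as it is for elliptical distributions, then $a^{\mathrm T}I_E^{-1}a=a^{\mathrm T}I^{-1}a$ whenever $a^{\mathrm T}\beta_0=0$.*

When variable selection is consistent, the refitted ensemble estimator of Shin et al. (2020) has the limiting distribution of the ensemble estimator in the model containing only the active covariates. That model has the same $\gamma$ and $F_+$. Under Conditions 1–3, the refitted estimator therefore misses the oracle efficiency bound for every nonzero coefficient, by a factor no larger than that allowed by Theorem 1.

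## 4. DISCUSSION

The additivity of information asserted by Shin et al. (2020) fails in their motivating example. Their conclusions on consistency, asymptotic normality and selection do not depend on it, and neither does the validity of their standard errors. The present results give a different justification for the method: with covariate-independent enrollment and censoring and moderate prevalence, the loss is negligible.

Some restriction on the design is needed. Take $\beta_0=0$ and $X$ binary. Let $(C,R)=(1,4)$ when $X=0$, and let $C=R$ take the values 2 and 3 with equal probability when $X=1$. Neither component compares the two groups at a common age, so $I_E=0$. Yet $I>0$, because both groups are informative about the increase in cumulative hazard between ages 2 and 3.

We have not determined $\kappa_1$ or $\kappa_2$ exactly at intermediate arguments. Proposition 2 uses the form of the Cox model, and whether comparable guarantees hold for other transformation models is open.

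## APPENDIX

Throughout, $U=rt$ and $\phi(u)=\omega(u)-u=u/(e^u-1)$. The function $\phi$ decreases from 1 to 0, and
$$u\omega'(u)=\omega(u)\{1-\phi(u)\},\qquad\omega'(u)\ge1/2,\qquad\max(1,u)\le\omega(u)\le1+u.$$
The first identity shows that $\omega(r_+t)/\omega(r_-t)$ is nondecreasing in $t$, so it is at most $\gamma$ for $t\le\tau$. We use repeatedly that $E_t(Wg)=0$, and that $(d/dt)E_t(Z)=-\mathrm{cov}_t(r,Z)$ for a bounded function $Z$ of $X$.

### A.1. *Proofs of Propositions 1 and 2*

*Proof of Proposition* 1. Consider the submodel with regression parameter $\beta_0+\epsilon v$ and baseline hazard $\exp\{-\epsilon a(t)\}$, where $a$ is bounded. Put $A(t)=\int_0^ta$. The two component scores are
$$\Big\{\frac{\delta}{e^{rC}-1}-(1-\delta)\Big\}r\{fC-A(C)\},\qquad\int(f-a)\,d\mathcal M,$$
where $\mathcal M$ is the counting process martingale for follow-up. The second has mean zero given $(X,C,\delta)$, so they are uncorrelated. Their variances are
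$$Q_1(a)=E\Big[\frac{r^2\{fC-A(C)\}^2}{e^{rC}-1}\Big],\qquad Q_2(a)=E\int_C^Rre^{-rt}\{f-a(t)\}^2\,dt.$$
By the definition of efficient information,
$$v^{\mathrm T}Iv=\inf_a(Q_1+Q_2),\qquad v^{\mathrm T}I_Ev=\inf_aQ_1+\inf_aQ_2.\tag{A1}$$

Put $B=A-tm_1$. Since $r^2/(e^{rt}-1)=re^{-rt}W/t$, Condition 2 gives
$$Q_1=E\{N(C)+w(C)B(C)^2\},\qquad Q_2=\int\pi\{J+M(B'+D)^2\}\,dt.$$
Because $C$ is bounded away from zero, the constraint $A(0)=0$ places no restriction on $B$ over the relevant ages. The choices $B=0$ and $B'=-D$ give the two separate infima, which proves (1). In the joint infimum we may take $B'=-D$ beyond $\tau$, which proves (2). Finally, $N>0$ because $f$ is not constant. □

*Proof of Proposition* 2. Let $\psi(u)=ue^{-u}\omega(u)$, so that $\psi'=e^{-u}\omega(2-\omega)$. We have $E\{\psi(rt)g\}=0$ and $N=E\{\psi(rt)g^2\}$. Differentiating these relations gives
$$tm_1'=\frac{E_t\{W(2-W)g\}}{\mu}=-\frac{E_t(W^2g)}{\mu},\qquad N'=ME_t\{W(2-W)g^2\}.$$
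As $m_2-m_1=E_t(g)$ and $E_t(Wg)=0$,
$$D=-\frac{E_t\{(W^2+\mu)g\}}{\mu}=-\frac{E_t\{(W-\mu)(W-1)g\}}{\mu}.$$
Also $J-N'=M[E_t\{(W-1)^2g^2\}-\{E_t(g)\}^2]$, and $E_t(g)=-E_t\{(W-1)g\}$. □

### A.2. *Proofs of Theorem 1 and Corollary 1*

For $0<c\le s\le\tau$, define
$$S(c,s)=N(c)+\int_c^sJ\,dt=N(s)+\int_c^sV\,dt.\tag{A2}$$
By (1), $E\{S(C,R\wedge\tau)\}\le v^{\mathrm T}I_Ev$. Hence (2) shows that $v^{\mathrm T}\Delta v\le k\,v^{\mathrm T}I_Ev$ whenever some Lipschitz $B$ satisfies
$$w(c)B(c)^2+\int_c^sM(B'+D)^2\,dt\le kS(c,s)\tag{A3}$$
for all $c\le s$ in the convex hull of the support of $C$.

*Proof of Theorem* 1. Take $B=0$. By (3),
$$MD^2\le\frac{\mathrm{var}_t(W)}{\mu^2}\,V,\tag{A4}$$
and $\int_c^sV\le S(c,s)$ by (A2). This gives the first upper bound in (4). For $t\le\tau$, $W$ lies in an interval $[b,\gamma b]$. Thus $\mathrm{var}_t(W)\le(\gamma b-\mu)(\mu-b)\le K\mu^2$, which completes (4).

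Next, $E_t(g)=-\mathrm{cov}_t(W,g)/\mu$, so $E_t(g^2)\le(1+K)\mathrm{var}_t(g)$. Therefore $V\le(\omega_+-1)^2(1+K)J$ for $t\le\tau$. Combining this with (A4) and $\int_c^sJ\le S(c,s)$ proves (5). □

*Proof of Corollary* 1. Formula (A1) does not use Condition 2. Each $Q_j$ is the expectation of a nonnegative function of $(X,C,R)$, so it lies between $\alpha$ and $\lambda\alpha$ times its value under the product law. Apply (4) to the product law. □

### A.3. *Proof of Theorem 2*

The upper bound as $x\downarrow1$ is (4). Since $\gamma\le\rho$, it suffices to prove the other upper bound under $\gamma\le x$, and both lower bounds with $\rho=x$.

*Upper bound as $x\to\infty$.* We use a direction that interpolates between the two weighted means $m_1$ and $m_2$. Put $W_-=\omega(r_-t)$ and $y=\mu/W_-$, so that $1\le y\le x$ for $t\le\tau$. For $L>0$, let
$$\theta=\max\{0,\,1-(\log y)/L\},\qquad z=t(m_2-m_1)=tE_t(g),\qquad B=\theta z.$$
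The function $\theta$ vanishes outside $\mathcal E=\{t:y<e^L\}$. Since $tm_2'=-\mathrm{cov}_t(U,f)$,
$$z'=-\mathrm{cov}_t(U,f)-D,\tag{A5}$$
and therefore
$$B'+D=\theta'z+(1-\theta)D-\theta\,\mathrm{cov}_t(U,f).\tag{A6}$$

Fix $c\le s\le\tau$ and write $S=S(c,s)$. All integrals in this part are over $[c,s]$. We need three preliminary bounds. The first follows from $W\ge W_-$:
$$ME_t(g^2)\le N/(tW_-).\tag{A7}$$
For the second, $N/t=M\,\mathrm{cov}_t(g,Wg)\le J+(JV)^{1/2}\le(3J+V)/2$, so
$$\int N/t\le2S.\tag{A8}$$
For the third, put $\chi=\mathrm{cov}_t(U,W)/\mu$. Then $0\le\chi\le r_+t\le xW_-$. Differentiation gives
$$t(\log y)'=-\chi+\eta,\qquad\eta=\phi(r_-t)-E_t\{W\phi(U)\}/\mu\in[0,1].$$
Thus $\theta'=(\chi-\eta)/(Lt)$ on $\mathcal E$, and $\theta'=0$ almost everywhere outside $\mathcal E$. Integration by parts and (A2) give
$$\int\theta'N=\theta(s)N(s)-\theta(c)N(c)+\int\theta(V-J)\le S.$$
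Together with (A8), this yields
$$\int_{\mathcal E}\chi N/t=L\int\theta'N+\int_{\mathcal E}\eta N/t\le(L+2)S.\tag{A9}$$

We now bound the terms of (A3). By (A7),
$$w(c)B(c)^2\le\theta(c)^2y(c)N(c)\le e^LS.$$
For the first term of (A6), use $(\chi-\eta)^2\le\chi^2+1\le(x\chi+1)W_-$ and (A7)–(A9) to obtain
$$\int M(\theta'z)^2\le L^{-2}\int_{\mathcal E}(x\chi+1)N/t\le L^{-2}\{x(L+2)+2\}S.$$
For the second term, $\mathrm{var}_t(W)/\mu^2\le x/y$ and $(\log y)^2/y\le1$. Hence (A4) gives
$$\int M(1-\theta)^2D^2\le xL^{-2}S.$$
For the third term, $\omega'\ge1/2$ implies $\mathrm{var}_t(U)\le2\mu\chi$. By (A7), $M\,\mathrm{cov}_t(U,f)^2\le2y\chi N/t$, so
$$\int M\theta^2\,\mathrm{cov}_t(U,f)^2\le2e^L(L+2)S.$$
By Minkowski's inequality, (A3) holds with
$$k=e^L+\Big[\frac{\{x(L+2)+2\}^{1/2}}{L}+\frac{x^{1/2}}{L}+\{2e^L(L+2)\}^{1/2}\Big]^2.$$
The choice $L=\log x-3\log\log x$ gives $k\sim x/\log x$.

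*Lower bounds.* Suppose that $C$ has atoms of sizes $q_1$ and $q_2$ at $c_1<c_2$, and that $\pi>0$ between them. For every $B$,
$$\int_{c_1}^{c_2}D=B(c_1)-B(c_2)+\int_{c_1}^{c_2}(B'+D).$$
The Cauchy–Schwarz inequality and (2) then give
$$v^{\mathrm T}\Delta v\ge\Big(\int_{c_1}^{c_2}D\,dt\Big)^2\Big/\Big\{\frac1{q_1w(c_1)}+\frac1{q_2w(c_2)}+\int_{c_1}^{c_2}\frac{dt}{\pi M}\Big\}.\tag{A10}$$

Let $f=X\in\{0,1\}$ and $\beta_0=\log\rho$ with $\rho>1$. Let $\Gamma$ be a finite measure on $[\xi_1,\xi_2]$ with atoms $\Gamma_1$ and $\Gamma_2$ at the endpoints, and write $\Gamma(\xi)=\Gamma([\xi_1,\xi])$. For large $b$, let $C-b$ have law proportional to $\Gamma$, let $R=b+\xi_2$, and choose
$$\mathrm{pr}(X=1)/\mathrm{pr}(X=0)=\rho^{-2}e^{(\rho-1)b}.$$
Put $q=\mathrm{pr}(X=0)e^{-b}$. As $b\to\infty$, uniformly for $t=b+\xi$ with $\xi\in[\xi_1,\xi_2]$,
$$M/q=\bar M=e^{-\xi}+\rho^{-1}e^{-\rho\xi},\qquad w/q\to\bar w=e^{-\xi}+e^{-\rho\xi},$$
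$$m_1\to\bar m=\frac1{1+e^{(\rho-1)\xi}},\qquad\frac{N}{qb^2}\to\bar N=\frac1{e^{\xi}+e^{\rho\xi}}.$$
Moreover $J\le M=O(q)$. Because $0\le m_2\le1$, the integral of $D$ over $[b+\xi_1,b+\xi_2]$ equals $b\{\bar m(\xi_2)-\bar m(\xi_1)+o(1)\}$. By (1) and (A10),
$$\liminf_{b\to\infty}(\kappa-1)\ge\frac{\{\bar m(\xi_1)-\bar m(\xi_2)\}^2}{\Omega\int\bar N\,d\Gamma},\tag{A11}$$
where
$$\Omega=\frac1{\Gamma_1\bar w(\xi_1)}+\frac1{\Gamma_2\bar w(\xi_2)}+\int_{\xi_1}^{\xi_2}\frac{d\xi}{\Gamma(\xi)\bar M(\xi)}.$$

For $\rho\downarrow1$, fix $\ell>0$ and take $[\xi_1,\xi_2]=[0,\ell]$. Let $\Gamma$ have atoms 1 and $e^\ell$ at the endpoints and density $e^\xi$ between them. Both $\Omega$ and $\int\bar N\,d\Gamma$ tend to $(\ell+2)/2$, while $\bar m(0)-\bar m(\ell)\sim(\rho-1)\ell/4$. The right-hand side of (A11) is thus asymptotic to $(\rho-1)^2\ell^2/\{4(\ell+2)^2\}$. Letting $\ell\to\infty$ gives the constant $1/4$.

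For $\rho\to\infty$, put $\ell=\log\rho$. Let $\Gamma$ have masses $1$, $\ell$ and $\rho$ at the points
$$\xi_1=-\frac{\ell}{\rho-1},\qquad\frac{2\log\ell}{\rho-1},\qquad\xi_2=\frac{2\ell}{\rho-1},$$
respectively. Then $e^{-\xi}\to1$ uniformly on $[\xi_1,\xi_2]$, the numerator in (A11) tends to 1, and
$$\int\bar N\,d\Gamma\sim\frac{\rho}{1+\rho}+\frac{\ell}{1+\ell^2}+\frac{\rho}{1+\rho^2}\to1.$$
The first two terms of $\Omega$ are $O(1/\rho)$. Since $\bar M\ge e^{-\xi}$, the third is at most
$$\{1+o(1)\}\frac{\ell+2\log\ell+2\ell/(1+\ell)}{\rho-1}\sim\frac{\ell}{\rho}.$$
The right-hand side of (A11) is therefore at least $\{1+o(1)\}\rho/\log\rho$. □

The atoms in these designs, and in the design used for Theorem 3, can be removed. Expression (1) is linear and expression (2) is concave in the law of $(C,R)$. Both (1) and the bound (A10) are continuous under a common shift of $C$ and $R$. Subtracting from both times a sufficiently small independent positive variable with a density therefore preserves the lower bound to any required accuracy, and it does not increase $\gamma$ or $F_+$.

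### A.4. *Proof of Theorem 3*

LEMMA A1. *If $Z\in[0,1]$ has mean $\nu$, then $\mathrm{var}\{Z(Z-\nu)\}\le27/256$, with equality for a Bernoulli variable with mean $1/4$.*

*Proof.* Put $Y=Z(Z-\nu)$. Its range lies in an interval of length $(1-\nu/2)^2$, so $\mathrm{var}(Y)\le81/1024$ if $\nu\ge1/2$. For any $b$,
$$(Y-b)^2=(1-Z)b^2+Z(1-\nu-b)^2-Z(1-Z)\{Z^2+(1-2\nu)Z+(1-\nu)^2-2b\}.$$
If $\nu\le1/2$ and $2b\le(1-\nu)^2$, the expression in braces is nonnegative, and hence
$$\mathrm{var}(Y)\le\nu(1-\nu)^3+\{b-\nu(1-\nu)\}^2.$$
For $\nu\le1/3$, take $b=\nu(1-\nu)$ and note that $\nu(1-\nu)^3\le27/256$. For $1/3\le\nu\le1/2$, take $b=(1-\nu)^2/2$. The bound becomes $(1-\nu)^2(1-2\nu+5\nu^2)/4$, which is decreasing and equals $8/81<27/256$ at $\nu=1/3$. The equality case is a direct calculation. □

*Upper bound.* Put $\epsilon=-\log(1-F)\sim F$. Rescale $r$ and $t$ inversely so that $r_+=1$; then $\tau\le\epsilon$. Standardize $f$ so that $E_0(f)=0$ and $E_0(f^2)=1$, which does not affect the ratio of (2) to (1).

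The density of $E_t$ relative to $E_0$ is $1+O(t)$, and $W=1+rt/2+O(t^2)$. Here and below, the implied constants are absolute. It follows that $m_1=O(t)$ and
$$N=tM(0)\{1+O(t)\},\qquad J=M(0)\{1+O(t)\},\qquad w=t^{-1}M(0)\{1+O(t)\}.$$
By (3),
$$D=-d\,t^2/4+O(t^3),\qquad d=E_0[r\{r-E_0(r)\}f].$$
The Cauchy–Schwarz inequality and Lemma A1 give $d^2\le27/256$.

Choose $B=d(2t^3-\epsilon^2t)/24$. For $t\le\epsilon$,
$$|B/t|\le|d|\epsilon^2/24,\qquad B'+D=-d\epsilon^2/24+O(\epsilon^3).$$
Thus $wB^2\le kN$ and $M(B'+D)^2\le kJ$ with $k=d^2\epsilon^4/576+O(\epsilon^5)$, and (A3) holds. Since $27/(256\times576)=3/16384$, the upper bound follows.

*Lower bound.* Take a binary covariate with $r\in\{\epsilon,1\}$, such that $r=1$ has probability $1/4$ under $E_0$. Any two nonconstant functions of a binary variable are perfectly correlated, so $d^2\to27/256$. Let $C$ equal $\epsilon^2$ or $\epsilon$ with probability $1/2$ each, and let $R=\epsilon$.

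Expression (1) is then asymptotic to $M(0)\epsilon$. The numerator in (A10) is asymptotic to $d^2\epsilon^6/144$ and the denominator to $4\epsilon/M(0)$. Hence $\kappa-1\ge\{1+o(1)\}d^2\epsilon^4/576$. □

### A.5. *Proofs of Theorem 4 and Corollary 2*

We use a classical support theorem for Laplace transforms, of the type due to Lerch, and include its short proof.

LEMMA A2. *Let $\sigma$ be a finite signed measure with compact support in $[0,\infty)$. If $\int e^{-ut}\sigma(du)=O(e^{-\alpha t})$ as $t\to\infty$, then $\sigma$ vanishes on $[0,\alpha)$.*

*Proof.* The function $\Psi(t)=\int_{[0,\alpha)}e^{(\alpha-u)t}\sigma(du)$ is entire and of exponential type. It is bounded on $\mathrm{Re}\,t\le0$ and, by hypothesis, on the positive real axis. The Phragmén–Lindelöf theorem makes it bounded in the two remaining quadrants, so it is constant. It tends to zero as $t\to-\infty$, so $\Psi=0$. Uniqueness of Fourier transforms completes the proof. □

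*Proof of Theorem* 4. As $\Delta$ is positive semidefinite, $\Delta v=0$ is equivalent to $v^{\mathrm T}\Delta v=0$. The functions $m_1$, $m_2$ and $D$ are unchanged when $f$ is replaced by $E(f\mid r)$, and we make this replacement. If $f$ is constant, then $D=0$ and (2) vanishes.

Conversely, suppose that (2) vanishes. Take a minimizing sequence $B_n$, extended beyond $\tau$ by $B_n'=-D$. On the interval in Condition 3, $B_n'\to-D$ in $L_2$, and $B_n\to0$ in $L_2$ of the law of $C$. Hence $B_n$ converges uniformly there to an antiderivative of $-D$ that vanishes at all interior support points of $C$. This antiderivative is real analytic on $(0,\infty)$ and has infinitely many zeros in a compact set. Therefore $D=0$ on $(0,\infty)$.

Put $\zeta=E_t\{\phi(U)g\}$ and $z=tE_t(g)$. From (A5), $U=W-\phi(U)$ and $E_t(r)=-M'/M$, we obtain
$$tm_2'=z'=E_t(r)z+\zeta,\qquad(Mz)'=M\zeta.$$
Since $z=O(t)$ and $M$ decreases to zero exponentially, $|z(t)|\le\int_t^\infty|\zeta|$. Write $h\lesssim e^{-\alpha t}$ to mean that $h(t)=O\{e^{-(\alpha-\epsilon)t}\}$ as $t\to\infty$ for every $\epsilon>0$. We have shown that, for $\alpha>0$,
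$$\zeta\lesssim e^{-\alpha t}\quad\text{implies}\quad m_2'\lesssim e^{-\alpha t}.\tag{A12}$$

Because $f$ is bounded and $\phi(U)\le\phi(r_-t)$, we have $\zeta\lesssim e^{-r_-t}$. Hence $m_2$ has a limit at infinity. Subtract this limit from $f$, which leaves $g$ and $D$ unchanged.

Suppose that $f$ is not now zero almost surely. Let $s\ge r_-$ be the smallest point in the support of the signed measure $\sigma(du)=E\{rf\,1(r\in du)\}$. For each $\epsilon>0$, $M(t)$ is bounded below by a positive multiple of $e^{-(r_-+\epsilon)t}$. Thus $E_t|f|\lesssim e^{-(s-r_-)t}$. The same bound holds for $m_1$, since $1\le W\le1+r_+t$. Consequently $\zeta\lesssim e^{-st}$, and (A12) gives $m_2\lesssim e^{-st}$. Hence
$$\int e^{-ut}\sigma(du)=Mm_2\lesssim e^{-(s+r_-)t}.$$
By Lemma A2, $\sigma$ vanishes on $[0,s+r_-/2)$, which contradicts the definition of $s$. So $E(f\mid r)$ is constant.

For the last assertion, the condition holds for every $v$ if $\beta_0=0$, and it fails for $v=\beta_0$ otherwise. □

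*Proof of Corollary* 2. We have $a^{\mathrm T}I^{-1}a=\max_v(2a^{\mathrm T}v-v^{\mathrm T}I_Ev-v^{\mathrm T}\Delta v)$. This equals $a^{\mathrm T}I_E^{-1}a$ if and only if $I_E^{-1}a\in\ker\Delta$.

Let $v\in\ker\Delta$. By Theorem 4, $E(f\mid r)$ is constant, so $E(g\mid r)=0$. The bilinear form associated with (1) is
$$v^{\mathrm T}I_E\beta_0=E\{CM(C)E_C(Wg\log r)\}+\int\pi M\,\mathrm{cov}_t(f,\log r)\,dt,$$
and both terms vanish on conditioning on $r$. Thus $I_E$ maps $\ker\Delta$ into the orthogonal complement of $\beta_0$, which proves (i).

Part (ii) is immediate if $\beta_0=0$. Otherwise, its assumption gives $\ker\Delta=\{v:\mathrm{cov}(v^{\mathrm T}X,\beta_0^{\mathrm T}X)=0\}$. This subspace has dimension $p-1$, so the nonsingular matrix $I_E$ maps it onto the orthogonal complement of $\beta_0$. □

## REFERENCES

ANDERSEN, P. K., BORGAN, Ø., GILL, R. D. & KEIDING, N. (1993). *Statistical Models Based on Counting Processes*. New York: Springer.

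BLOOMFIELD, P. & WATSON, G. S. (1975). The inefficiency of least squares. *Biometrika* **62**, 121–128.

COX, D. R. (2001). Some remarks on likelihood factorization. In *State of the Art in Probability and Statistics*, Eds. M. de Gunst, C. Klaassen & A. W. van der Vaart, pp. 165–172. Beachwood, Ohio: Institute of Mathematical Statistics.

EFRON, B. & JOHNSTONE, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* **18**, 38–62.

HUANG, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.* **24**, 540–568.

KIM, Y., KIM, B. & JANG, W. (2010). Asymptotic properties of the maximum likelihood estimator for the proportional hazards model with doubly censored data. *J. Multivar. Anal.* **101**, 1339–1351.

LI, X. & LI, S. (2025). Efficient inference for time-to-event outcomes by integrating right-censored and current status data. arXiv:2508.10357.

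LIN, D. Y. & ZENG, D. (2010). On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. *Biometrika* **97**, 321–332.

SHIN, S., LIU, Y., COLE, S. R. & FINE, J. P. (2020). Ensemble estimation and variable selection with semiparametric regression models. *Biometrika* **107**, 433–448.

SLUD, E., VONTA, I. & KAGAN, A. (2018). Combining estimators of a common parameter across samples. *Statist. Theory Related Fields* **2**, 158–171.

SU, Y.-R. & WANG, J.-L. (2016). Semiparametric efficient estimation for shared-frailty models with doubly-censored clustered data. *Ann. Statist.* **44**, 1298–1331.
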